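# Tight Bounds for Scoring Sensors against Local and Global Reports

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The Logarithmic Peer Truth Serum pays a sensor by comparing its report with those of nearby peers and of distant, conditionally independent reference sensors. Its guarantees assume infinitely many peers and unbounded payments. We determine how far mechanisms with the same inputs can relax these assumptions, for $k\ge3$ measurement values and unrestricted beliefs. Payments are scaled so that measuring is worth a constant under one fixed test belief.

With $m$ peers and payments bounded by $B\ge(1+\log m)^2$, the smallest possible worst-case ex-ante gain from lying is
$$\Theta\left(\frac{k}{m\cdot\min\{m,\log B\}}\right)$$
whenever this ratio is below a small constant. With unrestricted payments, a small gain $\varepsilon$ therefore takes $\Theta(\sqrt{k/\varepsilon})$ peers, whereas the smoothed logarithmic score needs $\Omega(k/\varepsilon)$. An explicit mechanism attains the bound.

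With infinitely many peers, exact truthfulness takes payments of size $\Theta(k)$. This size also suffices to deter uninformed reporting and common deterministic misreporting. No bounded score that depends on the sensor's report extends these exact guarantees to randomized misreporting.

**Keywords:** Peer Prediction; Participatory Sensing; Lower Bounds

## 1. INTRODUCTION

A center that buys pollution measurements from private sensors usually cannot check them. Radanovic and Faltings [18] observed that geography can replace verification. Their *Logarithmic Peer Truth Serum* (logarithmic PTS) pays the logarithm of the ratio between a report's local and global frequencies. It asks each sensor for one value and needs no knowledge of the sensors' beliefs. Honesty is an equilibrium, uninformed reports earn at most zero, and common misreporting earns no more than honesty.

These properties are proved in the limit of infinitely many peers, and the score is unbounded. Both idealizations matter. In the simulations of [18], collusion overtakes honesty when the network is thinned to seven peers per sensor. An unbounded score cannot be rescaled to fit a budget.

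We ask which of these costs are due to the particular formula. We consider all mechanisms that use the same inputs: a sensor's report, the reports of its $m$ peers, and the reports of reference sensors that are not peers of one another. For $k\ge3$ values, with the scale of payments fixed as in Section 3, we prove the following.

- **Structure.** A single family of inequalities characterizes all exactly truthful scores (Theorem 1).
- **A better mechanism.** For any $L\le m$, the *Extrapolated PTS* limits the ex-ante gain from lying, and from any common location-independent collusion, to $12k/(mL)$. Its payments are at most $6^{L}(1+\log m)$ in size (Theorem 2).
- **A matching lower bound.** For payment bounds above $(1+\log m)^2$ and small gains, no mechanism in the class improves this worst-case tradeoff by more than a constant factor (Theorem 3 and Corollary 1). This is our main result.
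- **Bounded payments.** With infinitely many peers, exact truthfulness requires payments of size $\Omega(k)$. Size $4k$ suffices for all the guarantees of [18], but no bounded score that depends on the report extends them to randomized misreporting (Theorems 4 and 5).

In particular, a sensor can be kept nearly honest with far fewer peers than there are values, so that typically no peer agrees with it. The price is large payments, and the lower bound shows that this price is necessary.

## 2. RELATED WORK

Peer prediction [14] assumes a known prior. The Bayesian Truth Serum [17], from which the logarithmic ratio originates, asks for an additional prediction. Cvitanić et al. [3] derive that score from information-theoretic axioms. The Peer Truth Serum [5] needs only one peer and has a uniqueness theorem, but assumes self-predicting beliefs. Dasgupta and Ghosh [4] treat binary signals, to which our lower bounds do not apply.

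Several mechanisms learn the joint distribution of two reports from identically distributed tasks [9, 20, 21]. The closest is that of Kamble et al. [9]. It needs one report per agent, and a number of tasks that depends on a non-degeneracy parameter of the beliefs. In our terms, these mechanisms use reference sensors that are peers of one another. Section 3 explains when our lower bounds cover them.

The sharpest finite-sample results we know concern agents who each answer many tasks and are paid a mutual information [13]. Kong showed that $2k$ tasks suffice for exact guarantees [11] and are necessary [12]. Aznag et al. [1] classified the binary solutions with at most five samples. Zheng et al. [23] characterize exact elicitability by scoring mechanisms geometrically. These works do not give the optimal incentive error for a given number of peers and a given payment bound.

We borrow several ideas. The orders $k/m$, $k/(m\log m)$ and $k/m^2$ are familiar from the bias of entropy estimators [8, 16, 22]. Our mechanism adapts the polynomial approximation used there, together with Grassberger's replacement of logarithms by digamma values, that is, harmonic numbers [7]. Lower bounds for entropy estimation do not transfer directly, because a mechanism need not pay entropy or any other prescribed quantity. Our lower bound instead combines convexification over beliefs [10] with Markov's inequality for polynomials, used as in degree lower bounds [15]. Summing incentive constraints around cycles goes back to Rochet [19].

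## 3. PRELIMINARIES

We use the model of [18]. Measurements take values in $\{1,\dots,k\}$, with $k\ge3$ throughout. Given a global state $\Gamma$ and a local state $\Lambda_s$, sensor $s$ and its $m$ peers measure independently from
$$\theta=Pr(X_s=\cdot\mid\Lambda_s,\Gamma).$$
Given $\Gamma$, reference sensors measure from $q=\mathbb E[\theta\mid\Gamma]$, independently of one another and of the neighborhood of $s$.

We condition on $\Gamma$. Our guarantees hold for each of its values and survive averaging, and our lower bounds need only a constant $\Gamma$. A *belief* $\mu$ is thus a distribution of $\theta$ on the open probability simplex, with mean $q$. We take beliefs to have finite support, although the proofs for our two mechanisms do not use this.

Write $r_x=\theta_x/q_x$, so that $\mathbb E r_x=1$. After measuring $x$, the sensor's expectation of $f(\theta)$ is $\mathbb E[r_xf]$. Logarithms are natural.

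A *strategy* is a stochastic matrix $T$ from measurements to reports. It is *heuristic* if all its rows are equal, and *deterministic* if it is given by a map $\rho$. If the other sensors use $T$, their reports have distributions $\theta T$ and $qT$. As in [18], strategies do not depend on location.

An **$m$-peer mechanism** pays $s$ a possibly randomized function of its report, its peers' reports, and any number of reference reports. It may also be told $q$ exactly. Let $F_y(\theta,q)$ be the expected payment for report $y$ when the peers' and reference reports have distributions $\theta$ and $q$. For fixed $q$, this is a polynomial in $\theta$ of degree at most $m$.

A **limit score** is an arbitrary function $F_y(\theta,q)$, and models infinitely many peers and reference sensors. The logarithmic PTS is the limit score $\log r_y$. Its honest payoff is
$$I(\mu)=\mathbb E\sum_x\theta_x\log r_x .$$

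A mechanism or limit score is **$\varepsilon$-truthful** if, for every belief and every map $\rho$,
$$\mathbb E\sum_x\theta_x\,(F_{\rho(x)}-F_x)\le\varepsilon .$$
It is *truthful* if $\varepsilon=0$. Restricting to stochastically relevant beliefs, as in [18], gives the same definition. Any belief becomes relevant when mixed, with arbitrarily small weight, with one that has the same mean and an affinely spanning support.

Constant payments are truthful, so we must fix a scale. The **value of measuring** is
$$G(\mu)=\mathbb E\sum_x\theta_xF_x-\max_y\mathbb E F_y .$$
A **$K$-test belief** is invariant under relabeling of the values and always has $\theta_x\le K\theta_y$ for all $x,y$. Our quantitative lower bounds assume $G\ge g>0$ on just one such belief.

As an example, let $\mu_0$ make a uniformly random set of $\lfloor k/2\rfloor$ values twice as likely as the others. This is a 2-test belief. With $a=\lfloor k/2\rfloor/k\in[1/3,1/2]$, the total variation distance between $\theta$ and $q$ is $a(1-a)/(1+a)\ge1/6$. Pinsker's inequality gives $I(\mu_0)\ge1/18$.

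**Scope.** The logarithmic PTS and our mechanisms need only that all neighborhoods share the mean $q$. The variability of $\theta$ may differ between neighborhoods. In this wider model, $s$ may believe that every other neighborhood has local distribution exactly $q$. On such beliefs, every mechanism that elicits only measurements acts as an $m$-peer mechanism. Our lower bound on peers then covers all of them, provided that the test belief is also of this kind. If neighborhoods are known to be identically distributed, it does not cover mechanisms such as [9].

## 4. TRUTHFUL SCORES

At a fixed $q$, incentive constraints are linear in the belief. Convexity turns them into pointwise inequalities.

**Lemma 1.** *Suppose that $\mathbb Ef(\theta)\ge-\varepsilon$ for every belief with mean $q$. Then $f\ge\ell$ on the open simplex for some linear form $\ell$ with $\ell(q)=-\varepsilon$.*

**Proof.** Let $\check f(p)$ be the infimum of $\mathbb Ef$ over beliefs with mean $p$. This function is convex, is at most $f$, and is at least $-\varepsilon$ at the interior point $q$. It therefore has a supporting affine function at $q$. Lower that function until its value at $q$ is $-\varepsilon$, and make it linear using $\sum_x\theta_x=1$. □

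**Theorem 1.** *A limit score is truthful if and only if, for each $q$, there is $c=c(q)\ge0$ such that*
$$F_x(\theta,q)-F_y(\theta,q)\ge c\left(1-\frac{r_y}{r_x}\right)\quad\text{for all }\theta,x,y.\tag{1}$$

**Proof.** If (1) holds, then $\mathbb E[r_x(F_x-F_y)]\ge c\,\mathbb E[r_x-r_y]=0$.

Conversely, Lemma 1 gives linear forms with $\ell_{xy}(\mathbf 1)=0$ and $F_x-F_y\ge\ell_{xy}(r)/r_x$. Summing around a cycle of values gives $\sum\ell_{xy}(r)/r_x\le0$. By homogeneity this holds for every positive vector $r$, with equality at $r=\mathbf 1$. The gradient there is $\sum\ell_{xy}$, so this sum vanishes.

Cycles of length two give $\ell_{yx}=-\ell_{xy}$, and then $(r_x-r_y)\ell_{xy}(r)\ge0$. Hence $\ell_{xy}=c_{xy}(r_x-r_y)$ with $c_{xy}=c_{yx}\ge0$. Cycles of length three give $c_{xy}=c_{yz}=c_{zx}$. □

For example, if $r_x=2r_y$, then $F_x-F_y$ must lie in $[c/2,c]$. The logarithm chooses $c\log2$. The constraint applies however rare $x$ and $y$ are locally, and this is what finitely many peers cannot deliver.

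## 5. EXTRAPOLATED PEER TRUTH SERUM

A score based on $m$ peers ordinarily stops following the logarithm at frequencies near $1/m$. To go further, we evaluate a score at $L$ sample sizes and extrapolate, using weights from the Fejér kernel.

Let $H(n)=\sum_{i=1}^n1/i$, with $H(0)=0$. Let $U_n$ be the Chebyshev polynomial defined by $U_n(\cos\phi)=\sin((n+1)\phi)/\sin\phi$. The **Extrapolated PTS** of order $L\in\{1,\dots,m\}$ uses $m$ peers and $m$ reference sensors. It scores a report $y$ as follows.

- Set $b=\lfloor m/L\rfloor$, $\eta=1/(L^2b)$ and $\lambda=\min\{1,3\eta\}$. Define the weights $a_j$ by
$$\sum_{j=1}^La_jv^j=\frac{v\,U_{L-1}(\sqrt v)^2}{L^2}.$$
- Let $N_j$ be the number of reports equal to $y$ among the first $jb$ peers.
- Mark each reference sensor that reports $y$, and mark each other one independently with probability $\lambda$. Let $M_j$ be the number of marks among the first $jb$ reference sensors.
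- Pay
$$score=\sum_{j=1}^La_j\,\big(H(N_j)-H(M_j)\big).$$

For example, order 1 has the single weight 1, and order 3 has weights $(1/9,-8/9,16/9)$.

**Theorem 2.** *Let $\varepsilon=12k/(mL)$. The Extrapolated PTS has $|score|\le6^{L-1}H(m)$, and for every belief $\mu$:*

1. *If all sensors are honest, $s$ expects at least $I(\mu)-\varepsilon$.*
2. *If the other sensors use any common strategy and $s$ uses any strategy, $s$ expects at most $I(\mu)$.*
3. *If either of these two strategies is heuristic, $s$ expects at most zero.*

*In particular, the mechanism is $\varepsilon$-truthful and $G(\mu)\ge I(\mu)-\varepsilon$.*

**Proof.** By the recurrence $U_{n+1}=2xU_n-U_{n-1}$, the absolute values of the coefficients of $U_n$ sum to at most $(1+\sqrt2)^n$. Thus $\sum|a_j|\le6^{L-1}$, which bounds the score.

Put $Q(w)=\sum_ja_j(1-w)^{jb}$. Writing $(1-w)^b=\cos^2\phi$, we have
$$Q(w)=\frac{\cos^2\phi\,\sin^2(L\phi)}{L^2\sin^2\phi}.$$
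Since $|\sin L\phi|\le L|\sin\phi|$ and $\tan^2\phi=(1-w)^{-b}-1\ge bw$,
$$Q(0)=1,\qquad 0\le Q(w)\le\min\{1,\eta/w\}.$$

For $N\sim\mathrm{Bin}(n,t)$, the identity $H(N)=\int_0^1\frac{1-v^N}{1-v}dv$ gives $\mathbb EH(N)=\int_0^t\frac{1-(1-w)^n}{w}dw$. Write $\tilde t=\lambda+(1-\lambda)t$. Then
$$F_y(\theta,q)=p(\theta_y)-p(\tilde q_y),\quad\text{where}\quad p(t)=-\int_t^1\frac{1-Q(w)}w\,dw=\log t+\int_t^1\frac{Q(w)}w\,dw .$$
We claim that
$$\log t\le p(t)\le\log\tilde t.\tag{2}$$
The first inequality follows from $Q\ge0$. If $\lambda=1$, the second follows from $Q\le1$. Otherwise $\lambda=3\eta$, and there are two cases.

- If $t\ge\eta$, put $a=\eta(1-t)/t\le1$. Then $\int_t^1Q(w)/w\,dw\le a\le\log(1+3a)=\log(\tilde t/t)$.
- If $t<\eta$, the integral is at most $\log(\eta/t)+1\le\log(3\eta/t)\le\log(\tilde t/t)$.

By (2), $F_x\ge\log\theta_x-\log(q_x+2\lambda)\ge\log r_x-2\lambda/q_x$. The honest payoff is therefore at least $I(\mu)-2k\lambda$. Since $b\ge m/(2L)$, we have $\lambda\le6/(mL)$, which proves part 1.

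Now let the others use $T$, fix a report $y$, and put
$$z=\frac{\lambda+(1-\lambda)(\theta T)_y}{\lambda+(1-\lambda)(qT)_y}.$$
Then $\mathbb Ez=1$, and (2) gives $F_y(\theta T,qT)\le\log z$. For every measurement $x$,
$$\mathbb E[r_x\log z]\le\mathbb E[r_x\log r_x]+\mathbb E[z-r_x]=\mathbb E[r_x\log r_x].$$
Averaging over $x$ proves part 2. If $s$ is heuristic, report $y$ earns at most $\mathbb E\log z\le0$. If the others are heuristic, then $z=1$. This proves part 3. □

## 6. THE NUMBER OF PEERS

We now show that this tradeoff is optimal. The example after Theorem 1 suggests the obstacle. The score difference between two values in ratio two to one must be about $c$, yet it must vanish when both values are absent. A polynomial cannot make this transition instantly.

To turn this into a tight bound, we need a version of Theorem 1 that tolerates errors. To obtain the factor $k$, we also need a constant fraction of the values to be misreported at once.

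Fix an $\varepsilon$-truthful $m$-peer mechanism with $G\ge g>0$ on a $K$-test belief, and put
$$\gamma=\frac g{6K^2},\qquad n=\left\lfloor\frac{k+2}4\right\rfloor .$$
For every $k\ge3$ we have $1/3\le2n/k\le2/3$ and $k-2n\ge2(n-1)$.

We use only beliefs with uniform mean $q$, and drop $q$ from the notation. Apply one uniformly random relabeling to all reports before paying. This preserves $\varepsilon$-truthfulness and any bound on payments. The resulting $F$ is symmetric under relabeling, so $\theta_x=\theta_y$ implies $F_x=F_y$. A maximum is at least an average, so under the test belief
$$\mathbb E\sum_x(\theta_x-1/k)F_x\ge g.\tag{3}$$

### 6.1 Simultaneous Misreports

**Lemma 2.** *There is a real number $c$ such that, writing*
$$w_{xy}(\theta)=c(\theta_x-\theta_y)-\theta_x(F_x-F_y),$$
*every $\theta$ in the closed simplex and every $n$ disjoint ordered pairs $(x_i,y_i)$ satisfy $\sum_iw_{x_iy_i}(\theta)\le3\varepsilon$. Moreover, $|c|+3\varepsilon\ge2\gamma$.*

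**Proof.** Fix the pairs, and let $Z$ be the set of remaining values. Consider the strategy that replaces each $x_i$ by $y_i$. By Lemma 1,
$$f(\theta):=\sum_i\theta_{x_i}(F_{x_i}-F_{y_i})\ge\ell(\theta),\qquad\ell(q)=-\varepsilon .$$
The inequality extends to the closed simplex by continuity. The function $f$ is invariant under permuting the pairs and permuting $Z$. Averaging $\ell$ over these permutations, we may assume that
$$\ell(\theta)=c\sum_i(\theta_{x_i}-\theta_{y_i})-\alpha\,(1-\theta(Z))-\alpha'\theta(Z),\qquad\frac{2n}k\alpha+\Big(1-\frac{2n}k\Big)\alpha'=\varepsilon .$$
If $\theta$ is uniform on $Z$ or on its complement, then $f=0$. Hence $\alpha,\alpha'\ge0$, and so both are at most $3\varepsilon$. This proves the inequality for the chosen pairs. By symmetry it holds for all choices, with the same $c$.

For the last claim, take $\theta$ in the support of the test belief, so that $1/(Kk)\le\theta_x\le K/k$. Given any $n$ disjoint pairs, orient each so that $F_{y_i}\ge F_{x_i}$. The inequality just proved gives
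$$\sum_i|F_{x_i}-F_{y_i}|\le Kk\,(|c|+3\varepsilon).$$
Choose the pairs at random and use $n\ge k/6$. The average of $|F_x-F_y|$ over all pairs is then at most $6K(|c|+3\varepsilon)$. Therefore
$$\sum_x(\theta_x-1/k)F_x=\frac1k\sum_{x<y}(\theta_x-\theta_y)(F_x-F_y)\le3K^2(|c|+3\varepsilon).$$
Comparing with (3) completes the proof. □

We apply the lemma to distributions with $n$ pairs of values in ratio two to one. Let $t_1,\dots,t_n\ge0$ with $\sum t_i\le2$. Define $\theta(t)$ by giving probability $t_i/3$ to value $2i-1$ and $t_i/6$ to value $2i$, and spreading the rest evenly over the other $k-2n$ values.

Let $D_i(t)=F_{2i-1}(\theta(t))-F_{2i}(\theta(t))$, and let $J$ be the closed interval with endpoints $c/2$ and $c$.

**Lemma 3.** $\sum_it_i\,\mathrm{dist}(D_i(t),J)\le18\varepsilon$.

**Proof.** The two orientations of pair $i$ have $w=\frac{t_i}6(c-2D_i)$ and $w=\frac{t_i}6(D_i-c)$. If $D_i\notin J$, one of them is at least $\frac{t_i}6\mathrm{dist}(D_i,J)$, whatever the sign of $c$.

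Select all such pairs, each with that orientation. If there are none, the claim is trivial. Otherwise, complete the selection to $n$ pairs using the $k-2n\ge2(n-1)$ equally likely values. The added pairs have $w=0$, so Lemma 2 gives the claim. □

### 6.2 Arbitrary Mechanisms

We use Markov's inequality for polynomials [2]: if $P$ has degree at most $L$ and $|P|\le M$ on an interval of length $h$, then $|P'|\le2L^2M/h$ on that interval.

The next lemma provides one measure that works for all polynomials at once. This matters because the mechanism can adapt its treatment of one pair to all the other pairs.

**Lemma 4.** *Let $1\le L\le m$ and $0<\tau\le1/(288mL)$. There is a finitely supported signed measure $\omega$ on $[\tau,1]$, of total variation at most $1/8$, such that every*
$$D(t)=\sum_{j=0}^m\beta_j\binom mjt^j(1-t)^{m-j}\quad\text{with }|\beta_j|\le A$$
*satisfies $\left|D(\tau)-D(0)-\int D\,d\omega\right|\le Ae^{-L}$. If $L=m$, the left side is zero.*

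**Proof.** Put $h=L/(16m)$, so that $\tau\le h/(18L^2)$. For a polynomial $P$ of degree at most $L$, let $M$ and $M'$ be the maxima of $|P|$ on $[0,h]$ and $[\tau,h]$. By Markov's inequality, $P$ varies by at most $M/9$ on $[0,\tau]$. Hence $M\le9M'/8$ and $|P(\tau)-P(0)|\le M'/8$.

On this finite-dimensional space with norm $M'$, the dual unit ball is the convex hull of the signed evaluations at points of $[\tau,h]$. So there is an $\omega$ as stated, supported in $[\tau,h]$, with $P(\tau)-P(0)=\int P\,d\omega$ for all such $P$. This settles the case $L=m$.

In general, the coefficient of $t^j$ in $D$ is $\binom mj$ times the $j$-th forward difference of $\beta$ at zero. Its absolute value is at most $(em/j)^j2^jA$. On $[0,h]$, the terms with $j>L$ therefore total at most
$$A\sum_{j>L}(e/8)^j\le A\sum_{j>L}e^{-j}=\frac{Ae^{-L}}{e-1}$$
in absolute value. They vanish at zero, so they contribute at most $9/8$ times this amount, which is less than $Ae^{-L}$. □

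**Theorem 3.** *Let $k\ge3$. Consider an $\varepsilon$-truthful $m$-peer mechanism with payments in $[-B,B]$ and with $G\ge g>0$ on some $K$-test belief. Put $\gamma=g/(6K^2)$ and $L=\min\{m,\lceil\log(16B/\gamma)\rceil\}$. Then*
$$\varepsilon\ge10^{-6}\,\gamma\,\min\left\{1,\frac k{mL}\right\}.$$
*Without a bound on payments, the same holds with $L=m$. In particular, no such mechanism is exactly truthful.*

**Proof.** Since $g\le2B$, we have $L\ge1$. If $|c|<\gamma$, Lemma 2 gives $\varepsilon\ge\gamma/3$. So assume $|c|\ge\gamma$.

Let $\tau=\min\{1/(288mL),\,1/(2n)\}$, and take $\omega$ from Lemma 4. Define a probability distribution $\nu$ on $[0,1]$ as follows. Put mass $1/2$ at $\tau$, add mass $\tau|\omega(\{t\})|/(2t)$ at each $t$ in the support of $\omega$, and put the remaining mass at zero. The mean of $\nu$ is at most $\tau$.

Draw $t_1,\dots,t_n$ independently from $\nu$. Let $E_i$ be the event $\sum_{j\ne i}t_j\le1$. This sum has mean at most $1/2$, so $Pr(E_i)\ge1/2$.

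Fix $i$ and the other coordinates so that $E_i$ holds, and view $D=D_i$ as a function of $t_i\in[0,1]$. Then $\theta(t)=(1-t_i)\theta^0+t_i\theta^1$ for two probability vectors $\theta^0,\theta^1$. We may think of each peer as drawing from $\theta^1$ with probability $t_i$. Conditioning on how many do so puts $D$ in the form of Lemma 4, with $A=2B$.

By the choice of $L$, the error in that lemma is at most $\gamma/8\le|c|/8$. By symmetry, $D(0)=0$. Writing $d=\mathrm{dist}(D,J)$, so that $|c|/2-d\le|D|\le|c|+d$, we obtain
$$\frac{|c|}2-d(\tau)\le|D(\tau)|\le\int(|c|+d)\,d|\omega|+\frac{|c|}8\le\frac{|c|}4+\int d\;d|\omega| .$$
Consequently,
$$\mathbb E_{t_i\sim\nu}[t_i\,d(t_i)]=\frac\tau2\left(d(\tau)+\int d\;d|\omega|\right)\ge\frac{\tau\gamma}8 .$$

Whenever some $E_i$ holds, we have $\sum_jt_j\le2$, and Lemma 3 applies. Thus
$$18\varepsilon\ge\sum_i\mathbb E\big[\mathbb 1_{E_i}\,t_i\,\mathrm{dist}(D_i,J)\big]\ge\frac{n\tau\gamma}{16}.$$
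Finally, $n\ge k/6$ gives $n\tau\ge\frac1{1728}\min\{1,k/(mL)\}$, and $18\cdot16\cdot1728<10^6$. □

### 6.3 Monotone Mechanisms

Call a mechanism *monotone* if its payment depends on the peers only through the number who agree with the sensor, and is nondecreasing in that number. The logarithmic PTS is monotone under both finite-sample repairs proposed in [18], namely additive smoothing and counting the sensor's own report. Large payments do not help such mechanisms.

**Proposition 1.** *A monotone $\varepsilon$-truthful $m$-peer mechanism with $G\ge g>0$ on a $K$-test belief has $\varepsilon\ge10^{-4}\gamma\min\{1,k/m\}$, where $\gamma=g/(6K^2)$.*

**Proof.** As before, assume $|c|\ge\gamma$. After random relabeling, $F_y=f(\theta_y)$, where $f'$ is a nonnegative combination of the functions $v^j(1-v)^{m-1-j}$. For $v\le1/(16m)$, it follows that
$$f'(8v)\ge(1-8v)^{m-1}f'(v)\ge f'(v)/2 .$$
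Let $D(t)=f(t/3)-f(t/6)\ge0$ and $t=1/(8\max\{m,n\})$. Integration gives $D(8t)\ge4D(t)$. So one of $D(t)$ and $D(8t)$ is at distance at least $|c|/8$ from $J$.

Apply Lemma 3 with all coordinates equal to the corresponding argument. This gives $18\varepsilon\ge nt\gamma/8$, and hence $\varepsilon\ge\gamma\min\{1,k/m\}/6912$. □

### 6.4 The Optimal Tradeoff

Let $\varepsilon^*(k,m,B)$ be the infimum of $\varepsilon$ over $\varepsilon$-truthful $m$-peer mechanisms with payments in $[-B,B]$ and $G(\mu_0)\ge1/36$.

**Corollary 1.** *If $k\ge3$, $B\ge(1+\log m)^2$ and $m\min\{m,\log B\}\ge1728k$, then, with absolute constants,*
$$\varepsilon^*(k,m,B)=\Theta\left(\frac k{m\min\{m,\log B\}}\right).$$

**Proof.** The hypotheses imply $B\ge2$, so Theorem 3 with $K=2$ and $g=1/36$ gives the lower bound.

For the upper bound, use Theorem 2 with $L=\min\{m,\,1+\lfloor\log_6(B/H(m))\rfloor\}$. The payments are bounded by $B$. Since $H(m)\le\sqrt B$, we have $L\ge\frac14\min\{m,\log B\}$. Thus $\varepsilon\le48k/(m\min\{m,\log B\})\le1/36$, and $G(\mu_0)\ge1/18-1/36$. □

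Solving the bounds of Theorems 2 and 3 and Proposition 1 for $m$ gives Table 1.

**Table 1: Peers needed for $\varepsilon$-truthfulness with $G(\mu_0)\ge1/36$, for $\varepsilon$ below an absolute constant**

| Mechanisms | Necessary and sufficient $m$ | Attained by order |
|---|---|---|
| Monotone | $\Theta(k/\varepsilon)$ | $L=1$ |
| Payments bounded by $k/\varepsilon$ | $\Theta\big((k/\varepsilon)/\log(k/\varepsilon)\big)$ | $L=\Theta(\log(k/\varepsilon))$ |
| Unrestricted payments | $\Theta(\sqrt{k/\varepsilon})$ | $L=m$ |

## 7. BOUNDED PAYMENTS

We now return to limit scores and exact incentives. Consider the following properties, required for all beliefs and all $x,y$.

- **(P1)** Heuristic profiles earn zero: $F_y(q,q)=0$.
- **(P2)** A heuristic sensor among honest ones earns at most zero: $\mathbb EF_y(\theta,q)\le0$.
- **(P3)** When the others use $T$, no sensor does better than under honesty: $\mathbb E[r_xF_y(\theta T,qT)]\le\mathbb E[r_xF_x(\theta,q)]$.

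The logarithmic PTS satisfies all three for every $T$, by propriety of the logarithmic score [6]. The guarantees in [18] follow from (P1), (P2), (P3) for deterministic $T$, and their strictness. The identity matrix gives truthfulness, and a constant map gives nonnegative honest payoffs. As in [18], a value that nobody else reports scores zero.

### 7.1 Deterministic Misreporting

Inequality (1) never demands a difference larger than $c$ between two scores. We may therefore shorten large gaps between the logarithms, although we cannot shorten a chain of many moderate gaps. This suggests clipping the logarithm at levels that depend on the histograms.

The **Clipped PTS** is defined as follows.

- Let $V$ be the common support of $\theta$ and $q$. For $z\in V$, put $u_z=\log(\theta_z/q_z)$.
- For real $u$, let
$$C(u)=2|V|+\mathrm{length}\Big((-\infty,u]\cap\bigcup_{z\in V}[u_z-2,u_z]\Big).$$
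- Pay $F_y=\varphi(u_y)$, where $\varphi(u)=\mathrm{median}\{C(u)-4k-2,\;u,\;C(u)\}$.

**Theorem 4.** *Every truthful limit score with $G\ge g>0$ on a $K$-test belief has $\sup|F|\ge(k-1)g/(2K)$.*

*The Clipped PTS has $|F|\le4k$ and $G(\mu_0)\ge1/18$. It satisfies (P1), (P2), and (P3) for all deterministic $T$. Each inequality is strict whenever it is strict for the logarithmic PTS.*

**Proof.** Apply Theorem 1 at uniform $q$. On the test belief, any two scores differ by at most $c(K-1)$, so $c\ge g/K$. Now take $\theta_i$ proportional to $R^i$. Summing (1) over consecutive values gives $F_k-F_1\ge c(k-1)(1-1/R)$. Letting $R\to\infty$ proves the lower bound.

For the Clipped PTS, $2\le C\le4k$. Hence $|\varphi|\le4k$, and $\varphi(u)=u$ for $|u|\le2$. This gives (P1). It also shows that the score is logarithmic on $\mu_0$, so $G(\mu_0)\ge I(\mu_0)\ge1/18$.

Next, $\varphi(u)\le\max\{u,-2\}\le2(e^{u/2}-1)$. Thus $\mathbb EF_y\le-\mathbb E(\sqrt{r_y}-1)^2$, which gives (P2).

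For (P3), let the others use a map $\rho$ with $k'$ values in its image. Let $C'$ and $\varphi'$ be the resulting functions. A reported value with one preimage keeps the logarithmic ratio of that preimage. At most $k-k'$ reported values have several preimages. So the length term increases by at most $2(k-k')$, while $2|V|$ decreases by exactly that amount. Hence $C'\le C$.

The function $C$ is nondecreasing and 1-Lipschitz, with slope one on $[u_x-2,u_x]$. Thus $C(u_x)-C'(v)\ge\min\{2,u_x-v\}$ for every real $v$. The median is monotone and commutes with a common shift of its arguments, so
$$\varphi(u_x)-\varphi'(v)\ge\min\{2,u_x-v\}\ge2\big(1-e^{(v-u_x)/2}\big).$$
Take $v=\log z$, where $z=(\theta T)_y/(qT)_y$, or $z=1$ if $y$ is unused. Multiply by $r_x$ and use $\mathbb Er_x=\mathbb Ez=1$:
$$\mathbb E[r_xF_x(\theta,q)]-\mathbb E[r_xF_y(\theta T,qT)]\ge\mathbb E(\sqrt{r_x}-\sqrt z)^2 .$$
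The right side vanishes only if $r_x=z$ almost surely, in which case the logarithmic PTS also has equality. Likewise, our margin in (P2) vanishes only if $r_y=1$ almost surely. □

### 7.2 Randomized Misreporting

The Clipped PTS works because values can be merged only $k-1$ times. Randomized strategies can remove information in arbitrarily small steps, and adding up the constraints for these steps restores the logarithm.

**Theorem 5.** *Suppose that a limit score satisfies (P1), (P2), and (P3) for all $T$. Then, for all $\theta,q,q'$ of full support,*
$$F_x(\theta,q)\ge c(q)\log\frac{\theta_x}{q_x}\qquad\text{and}\qquad c(q)\ge\frac{c(q')}4,$$
*where $c(\cdot)$ is as in Theorem 1. If the score is bounded, it does not depend on the sensor's report at any such $\theta,q$.*

**Proof.** Fix $q$ and write $c=c(q)$. Applying (P3) to a heuristic $T$ and using (P1) gives $\mathbb E[r_xF_x]\ge0$. Together with (P2) and Lemma 1, this yields linear forms vanishing at $\theta=q$ with
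$$\ell'_x/r_x\le F_x\le\ell_x .$$
The outer functions touch at $q$, so $\ell'_x=\ell_x$, and $F_x$ is differentiable at $q$ with differential $\ell_x$. We also get $(r_x-1)\ell_x\ge0$, so $\ell_x=c_x(r_x-1)$ on the simplex for some constant $c_x$.

Inequality (1) is tight at $q$. Differentiating it gives $c_x(r_x-1)-c_y(r_y-1)=c(r_x-r_y)$. Since $k\ge3$, this forces $c_x=c$. Therefore
$$c(1-1/r_x)\le F_x\le c(r_x-1).\tag{4}$$

Let $q'=qT$ have full support, and write $c'=c(q')$ and $z=(\theta T)_y/q'_y$. Apply Lemma 1 to (P3). The resulting linear minorant touches a differentiable function at $q$, so it is the differential of that function:
$$r_x\big(F_x(\theta,q)-F_y(\theta T,q')\big)\ge c(r_x-1)-c'(z-1).\tag{5}$$

First let $T$ keep the measurement with some probability and otherwise report a draw from $q$. Then $q'=q$, and $\theta T$ can be any point between $q$ and $\theta$. With $y=x$, (5) reads $F_x(\theta,q)-F_x(\theta T,q)\ge c(r_x-z)/r_x$. Sum this inequality over consecutive points of a subdivision of the segment from $q$ to $\theta$, and refine the subdivision. We obtain $F_x\ge c\int_1^{r_x}dv/v=c\log r_x$.

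Next fix any $q'$ and two distinct values $i,j\ne x$. Start from the matrix whose rows all equal $q'$. In column $y$, add $\delta/q_i$ in row $i$ and subtract $\delta/q_j$ in row $j$. Make the opposite changes in one other column. For small $\delta>0$, this is a strategy with $qT=q'$ and $z-1=\delta(r_i-r_j)/q'_y$.

The functions $r_x-1$ and $r_i-r_j$ are linearly independent on the simplex. So for every small $a>0$, some $\theta$ has $r_x=1+2a$ and $z=1+a$. Substituting (4), at $q$ and at $q'$, into (5) gives
$$c(r_x-1)^2\ge c'\,\frac{(z-1)(r_x-z)}z,$$
that is, $4c\ge c'/(1+a)$. Letting $a\to0$ gives $c\ge c'/4$.

If $c(q')>0$ for some $q'$, take $\theta$ uniform and let $q_x\to0$. The two inequalities give $F_x\to\infty$. A bounded score therefore has $c\equiv0$, and (1) gives $F_x=F_y$. □

## 8. CONCLUSION

For mechanisms that compare a sensor with its peers and with independent reference sensors, we have determined the worst-case tradeoff between peers, payment size and the gain from lying, in the range of Corollary 1. The number of peers that the logarithmic PTS needs can be reduced by a logarithmic factor with polynomial payments, and to its square root with exponential payments, but no further. With infinitely many peers, its guarantees can be kept with payments of size $\Theta(k)$, while their extension to randomized misreporting requires unbounded payments.

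Some limitations remain. Our constants are not optimized, and the guarantee of Theorem 2 is too loose to be useful at the network size simulated in [18]. We do not have matching bounds for $B<(1+\log m)^2$. The lower bounds use beliefs under which some values are very rare, so a known lower bound on all probabilities may permit better rates. Strategies that depend on location remain outside the analysis.
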